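# How Good Must an Analogy Be? A Sharp Threshold for Safe PAC-MDP Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogies let an agent establish that an action is safe by trying a similar one. The existing guarantee for this approach assumes that the analogies can certify a return path before the agent moves. We ask which analogies make safe learning possible at all, and what learning costs when they do. We give an exact criterion, and one algorithm that succeeds whenever any algorithm does. The cost has a sharp threshold. Let $\tau$ be the known lower bound on nonzero transition probabilities, and let each analogy match next states by a permutation, with $L_1$ error at most $\Delta$. If every $\Delta<2\tau$, then every learnable problem has polynomial sample complexity, counting the inverse of the least positive $\Delta$ as a parameter. If $\Delta=2\tau$ is allowed, a learnable problem with $n$ state-action pairs can require $2^{2^{\Omega(n/\log n)}}$ suboptimal steps, even with constant $\tau,\epsilon,\delta,\gamma$ and linear communication time. For constant parameters, $2^{2^{O(n\log n)}}$ steps always suffice.

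## 1 Introduction

Picture a caver at the top of a series of shafts. Every chamber below has an exit, but she does not know which passage it is, and she cannot climb back up. In each chamber she can test the rock for as long as she likes, and the results say something about the rock further on. A rule of never entering a chamber before knowing the way out keeps her on the surface. Yet she may be able to prove that, whatever her tests show, she will find an exit in time. How much testing could such a plan require?

Roderick, Nagarajan and Kolter (2021) formalized this kind of knowledge as *analogies* between state-action pairs of a Markov decision process (MDP). With high probability, their algorithm ASE is safe along its whole trajectory and takes only polynomially many suboptimal steps. It follows the cautious rule above. Its analysis uses a *return-path assumption*: the pairs along a return path from an edge of the current safe set have analogues inside that set, within distance $\tau/4$.

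We replace that assumption by the weakest one possible, that some safe learner exists. One might expect polynomial sample complexity to survive, since the MDP is finite, no transition is rare, and safe states are quickly reached. Whether it survives turns out to depend on the accuracy of the analogies.

We make two contributions. First, we characterize learnability and give an algorithm, Complete Analogous Exploration (CAE), that learns every learnable instance. Second, we show that the worst-case cost jumps from polynomial to doubly exponential exactly at $\Delta=2\tau$. The lower bound is information-theoretic, so unlimited computation does not help.

## 2 Related Work

**Safe reinforcement learning.** Moldovan and Abbeel (2012), Turchetta et al. (2016) and Roderick et al. (2021) protect the agent by maintaining a return route. Recent methods likewise use a certified return (Shinde et al., 2026) or a fallback policy (Wendl et al., 2026). These works give sufficient conditions for safe learning. Our criterion is also necessary, and it covers agents that must move before they know the way back.

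**PAC-MDP learning.** Without a safety requirement, every finite MDP can be learned with polynomially many suboptimal steps (Strehl and Littman, 2008). Exact analogies are close to the relocatable action models of Leffler et al. (2007), which reduce this cost.

**Multiple-environment MDPs.** The closest technical work concerns a finite, explicit list of candidate MDPs (Raskin and Sankur, 2014; van der Vegt et al., 2023; Bordais and Raskin, 2026). Chatterjee et al. (2025) characterize when a parity objective can be met in all candidates with probability arbitrarily near one, and show that this is PSPACE-complete to decide. We borrow from this literature the recursion on knowledge and the distinction between revealing transitions and statistical sampling. In an explicit list, distinct probabilities differ by at least an inverse exponential of the input size. Analogies describe a continuum with no such separation. We reduce it to finite lists and determine the precision needed.

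**Halving arguments.** Our lower bound combines the short formulas for huge numbers of Fischer and Rabin (1974) with the random merging of two half-size claims in Pietrzak's (2019) halving protocol. We show that analogies can force a safe agent to play this protocol.

## 3 Problem Setup

We use the model of Roderick et al. (2021). The sets $S$ and $A$ are finite, with $n=|S||A|\ge2$. The reward $R:S\times A\to[-1,1]$, discount $\gamma\in(0,1)$ and initial state $s_{\rm init}$ are known. Negative rewards mark danger. The transition function $T$, which we call the *model*, is unknown. Write $z=(s,a)$ for a pair and $h=1/(1-\gamma)$.

**Analogies.** An analogy consists of pairs $z,\tilde z$, a map $\alpha:S\to S$ and a number $\Delta\ge0$. It promises that
$$\sum_{s'}|T(z,s')-T(\tilde z,\alpha(s'))|\le\Delta .$$
The agent receives a list of analogies, with unrelated pairs omitted. An analogy is *exact* if $\Delta=0$. The list is *tight* if every $\alpha$ is a permutation and every $\Delta<2\tau$, with $\tau$ as in Assumption 3.

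**State-action sets.** For $Z\subseteq S\times A$, write $s\in Z$ if some $(s,a)\in Z$. The set is *closed* if every possible successor of its pairs lies in $Z$. It is *communicating* if, in addition, its transition graph is strongly connected.

**Safety.** Given an initial set $Z_0$, let $Z_{\rm safe}(T)$ consist of the pairs from which some policy almost surely reaches $Z_0$ and never receives a negative reward. This set is closed and depends only on the support of $T$. Let $V_T^*$ and $Q_T^*$ be the optimal values over policies confined to it. For its pairs, put $\operatorname{gap}_T(s,a)=V_T^*(s)-Q_T^*(s,a)$.

**Safe-PAC-MDP.** Let $V^{\mathcal A}(p_t)$ be the expected discounted future reward of algorithm $\mathcal A$ given its history $p_t$, which includes any random seed. Step $t$ is a *mistake* if $V^{\mathcal A}(p_t)<V_T^*(s_t)-\epsilon$. The algorithm has *sample complexity $N$ in $T$* if, with probability at least $1-\delta$, it stays in $Z_{\rm safe}(T)$ forever and makes at most $N$ mistakes. Staying in this set is what ASE guarantees, and it keeps the benchmark defined.

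**Definition 1.** A family $F$ of models is *learnable* if for all $\epsilon,\delta\in(0,1]$ there is one algorithm that, in each $T\in F$, with probability at least $1-\delta$, stays in $Z_{\rm safe}(T)$ and makes finitely many mistakes.

### 3.1 Assumptions

We retain three assumptions of Roderick et al.

**Assumption 1.** The known set $Z_0$ is communicating, has nonnegative rewards and contains $s_{\rm init}$.

**Assumption 2.** $Z_{\rm safe}(T)$ is communicating.

**Assumption 3.** For a known $\tau>0$, every transition probability is zero or at least $\tau$.

Let $\Theta\neq\emptyset$ be the set of all models that satisfy the analogies and these assumptions. Our upper bounds also allow any further promise that depends only on the support of $T$. The return-path assumption is one such promise.

Communication time is a parameter that the agent need not know. Let $H_{\rm com}(T)$ be the least positive integer $H$ such that, for every communicating $Z\subseteq Z_{\rm safe}(T)$ and every $s'\in Z$, some policy confined to $Z$ reaches $s'$ from every state of $Z$ within $H$ steps with probability at least $1/2$. Following shortest paths shows that $H_{\rm com}(T)\le |S|\lceil\tau^{-|S|}\rceil$.

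We take $\tau$ and all $\Delta$ to be rational with common denominator $q$. Let $\Delta_*$ be the minimum of $\tau$ and the positive values of $\Delta$. Let $\beta=\min\{|S|,\lfloor1/\tau\rfloor\}$, which bounds the number of successors of a pair.

## 4 Complete Analogous Exploration

CAE permits a move when it can continue safely after anything that the move might teach it. It has a precision parameter $\eta$, and sets
$$\theta=\epsilon/h,\qquad m=\lceil 2\eta^{-2}(|S|+\ln(2n/\delta))\rceil .$$

**Records maintained by CAE.** A *record* $D=(E,L,\hat T)$ holds a set $E(z)$ of observed successors for each pair, a set $L$ of *measured* pairs, and, for $z\in L$, a distribution $\hat T(z)$ with support $E(z)$. Let $K(D)$ consist of the $T\in\Theta$ such that

- $E(z)\subseteq\operatorname{supp}T(z)$ for all $z$;
- $E(z)=\operatorname{supp}T(z)$ and $\|T(z)-\hat T(z)\|_1\le\eta$ for all $z\in L$.

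We consider only records with $K(D)\ne\emptyset$. An *update* of $D$ at $z\notin L$ is a pair $(D',s')$, where the record $D'$ arises in one of two ways:

1. A new successor $s'$ is added to $E(z)$.
2. The pair $z$ joins $L$ with an estimate whose support contains $E(z)\cup\{s'\}$. That support becomes the new $E(z)$.

In both cases $K(D')\subseteq K(D)$. A chain of updates has length at most $n(\beta+1)$.

**Sets maintained by CAE.** We define sets $G(D)\subseteq W(D)$ by backward induction along updates. A pair $z$ is *admissible* at $D$ if

- $z\in Z_{\rm safe}(T)$ for every $T\in K(D)$, and
- $s'\in W(D')$ for every update $(D',s')$ at $z$.

A set $Y$ of pairs is *$E$-closed* if, for each $z\in Y$, every state of $E(z)$ lies in $Y$. Let $G(D)$ be the largest $E$-closed set of measured admissible pairs whose gaps are at most $\theta$ in every $T\in K(D)$.

A *target* of $Y$ is a state that lies in $G(D)$ or has a pair in $Y\setminus L$. A set $Y\supseteq G(D)$ of admissible pairs is *live* if it is $E$-closed and each of its states has a path to a target, using pairs of $Y\cap L$ and their observed successors. The set $G(D)$ is live, and unions of live sets are live. Let $W(D)$ be the largest live set.

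**How CAE chooses actions.** Ties are broken by a fixed rule.

> **Algorithm 1 (CAE).** Start with the empty record $D_\emptyset$. Reject if $s_{\rm init}\notin W(D_\emptyset)$. Otherwise repeat the following, at state $s$ with record $D$.
>
> 1. If $s\in G(D)$, play a pair of $G(D)$.
> 2. Otherwise, if $s$ has a pair in $W(D)\setminus L$, play it. On its $m$-th play, mark it measured with its empirical distribution. On earlier plays, record its successor if new.
> 3. Otherwise, play the first pair on a shortest path in $W(D)\cap L$ to a target.

If $K(D)$ becomes empty, CAE acts arbitrarily. Our concern is sample complexity, and we do not claim that $W(D)$ can be computed efficiently.

## 5 Theoretical Results

Put $\rho=\epsilon/h^3$, $M=(n+1)^{n(\beta+1)+1}$ and $d=Mn|S|$. We use two precisions:
$$\eta_{\rm gen}=\frac{\rho}{q(2|S|)^{3d}},\qquad \eta_{\rm tight}=\frac{\rho\Delta_*}{12}.$$

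**Theorem 1 (exact criterion).** *For arbitrary analogies, the following are equivalent.*

1. *$\Theta$ is learnable.*
2. *Every subfamily of at most $M$ models is learnable.*
3. *For every $\epsilon\in(0,1]$, CAE with precision $\eta_{\rm gen}$ does not reject.*

*When they hold, its sample complexity in each $T\in\Theta$ is at most*
$$2^{2^{O(\beta n\log n)}}\;H_{\rm com}(T)\,\frac{q^2h^6}{\epsilon^2}\ln\frac2\delta .$$

**Theorem 2 (below the threshold).** *If the analogies are tight and $\Theta$ is learnable, then CAE with precision $\eta_{\rm tight}$ does not reject. Its sample complexity in each $T\in\Theta$ is*
$$O\!\left(\frac{n|S|\,H_{\rm com}(T)\,h^6}{\epsilon^2\Delta_*^2}\Big(|S|+\ln\frac{2n}{\delta}\Big)\right).$$

**Theorem 3 (at the threshold).** *For every $k\ge4$ there is an instance with $O(k\log k)$ states, five actions, $\tau=1/10$, $\gamma=9/10$, and permutation analogies with $\Delta\in\{0,2\tau\}$, such that:*

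1. *$H_{\rm com}(T)\le40|S|$ for every $T\in\Theta$.*
2. *$\Theta$ is learnable.*
3. *For $\epsilon=\delta=1/2$, any algorithm with sample complexity $N$ in every $T\in\Theta$ has $N\ge2^{2^{k-1}}$.*

The bound in Theorem 2 does not deteriorate as the errors approach $2\tau$ from below. In Theorem 3, every parameter of that bound is constant or $O(n)$. So the threshold is exact. For the constants of Theorem 3, the worst optimal sample complexity $N(n)$ among learnable instances with at most $n$ pairs satisfies
$$\Omega(n/\log n)\le\log\log N(n)\le O(n\log n).$$

To prove the upper bounds, we first show that CAE succeeds whenever it does not reject (Lemma 1). A rejection yields a tree of models that agree approximately on everything measured along their common branch. If they can be adjusted to agree exactly, no algorithm can learn them all (Lemma 3). Tight analogies allow this adjustment at polynomial precision (Lemma 4). In general it is a linear system of exponential size (Lemma 5). Full proofs are in Appendix B.

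## 6 A Hard Environment

Let $r=\lceil\log_2(8k)\rceil$. The unknowns are numbers $x_j,y_j\in[0,1]$ for $0\le j\le k$, numbers $w_j\in[0,1]$ for $1\le j\le k$, and bits $b_{j,i}$ for $1\le j\le k$, $1\le i\le r$. With $\xi_j=\sum_i2^{i-1-r}b_{j,i}$, they satisfy
$$(x_k,y_k)=(1,0),\qquad (x_{j-1},y_{j-1})=(1-\xi_j)(x_j,w_j)+\xi_j(w_j,y_j),\qquad y_0=x_0/2. \tag{1}$$
For $v\in[0,1]$, define the distribution
$$P_v=\tfrac1{10}(1+v,\,2-v,\,4,\,1,\,1,\,1).$$

The environment has a goal, a pit and $k$ rooms. Room $j$ has gates $g_{j,1},\dots,g_{j,r}$ and six landing states.

- **Start.** At $s_{\rm init}$ the agent can wait or move to $g_{k,1}$, with reward $0$. The waiting pair forms $Z_0$.
- **Practice.** At $g_{j,1}$, three actions lead to the landing states with distributions $P_{x_j}$, $P_{y_j}$ and $P_{w_j}$. Each landing state has an action back to $g_{j,1}$. All have reward $0$.
- **Doors.** Each gate has doors $0$ and $1$, and trying either gives reward $1$. The door opens with probability $1/10$, and otherwise the agent stays put. At $g_{j,i}$, door $b_{j,i}$ leads to the next gate, or to the goal if $i=r$. The other door leads to $g_{j-1,1}$, or to the pit if $j=1$.
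- **Goal.** The agent can stay with reward $1$ or return to $s_{\rm init}$ with reward $0$.

All other pairs have reward $-1$, including those at $O(kr)$ auxiliary states. Lemma 6 supplies analogies under which the dynamics of the listed pairs range over exactly the solutions of (1).

Informally, the environment claims that halving $1$ a total of $2^k$ times gives $0$. In room $j$ it commits to a midpoint $w_j$ and merges the two half-length claims with weight $\xi_j$. A false claim becomes true for at most one weight, and the agent can bet on that weight with its doors. The last claim is true, so some bet must win. However, the first claim is false by only $2^{-2^k}$, so placing the first bet requires extreme precision.

## 7 Conclusion

A certified return path is not necessary for safe learning from analogies. For permutation analogies with error below $2\tau$, the existence of any safe learner implies the existence of one with polynomial sample complexity. At $2\tau$, safe learning can be possible and still require doubly exponentially many mistakes. We leave open whether the dependence on $\Delta_*$ can be removed, and the computational complexity of deciding learnability.

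## Appendix A: Useful Facts

**Fact 1** (Weissman et al., 2003). The empirical distribution $\hat P$ of $m$ independent samples from a distribution $P$ on $S$ satisfies $\Pr(\|\hat P-P\|_1\ge\eta)\le2^{|S|}e^{-m\eta^2/2}$.

**Fact 2** (Schrijver, 1986, Theorem 10.5, with zero objective). Let $\mathbf A$ have at most $d$ columns, and suppose that the inverses of its nonsingular square submatrices have entries at most $\Lambda$ in absolute value. If $\mathbf{Ax}\le\mathbf b$ is feasible and $\mathbf{Ax}^0\le\mathbf b'$, then $\mathbf{Ax}\le\mathbf b$ has a solution with $\|\mathbf x-\mathbf x^0\|_\infty\le d\Lambda\|\mathbf b-\mathbf b'\|_\infty$.

**Fact 3.** If $T,T'\in\Theta$ have the same support and $\max_z\|T(z)-T'(z)\|_1\le\rho$, then their gaps differ by at most $\rho h^2=\theta$.

*Proof.* The safe sets coincide and the values lie in $[0,h]$. The Bellman equations give $\|Q_T^*-Q_{T'}^*\|_\infty\le\gamma\|Q_T^*-Q_{T'}^*\|_\infty+\rho h/2$. So $Q^*$ and $V^*$ each change by at most $\rho h^2/2$. ∎

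A run *succeeds* in $T$ if it stays in $Z_{\rm safe}(T)$ and plays pairs of positive gap only finitely often. A family $F$ is *solvable from $s$* if, for every $\delta>0$, some randomized algorithm started at $s$ succeeds with probability at least $1-\delta$ in each $T\in F$.

**Fact 4.** A finite learnable family is solvable from $s_{\rm init}$.

*Proof.* Choose $\epsilon$ below every positive gap in the family. Fix $T$, and let $u_t$ be the probability, given $p_t$, that the run ever leaves $Z_{\rm safe}(T)$. By Lévy's zero-one law, $u_t\to0$ on almost every run that never leaves. Compare the learner with a copy that switches to a safe policy just before leaving. On those runs this gives
$$V^{\mathcal A}(p_t)\le Q_T^*(s_t,a_t)+2hu_t .$$
Hence every sufficiently late play of a pair with positive gap is a mistake. ∎

## Appendix B: Proofs

We prove the theorems first. The lemmas follow in Sections B.1–B.3.

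**Proof of Theorems 1 and 2.** In Theorem 1, statement 1 immediately implies statement 2. If CAE rejects at precision $\eta_{\rm gen}$, Lemmas 3 and 5 give an unlearnable subfamily of at most $M$ models. So 2 implies 3. Lemma 1 shows that 3 implies 1, and substituting $\eta_{\rm gen}$ into its bound gives the stated complexity. Theorem 2 follows in the same way, using Lemma 4 and $\eta_{\rm tight}$. ∎

**Proof of Theorem 3.** Use the environment of Section 6 with the analogies of Lemma 6.

*Proof of communication.* For any solution of (1), the safe set consists of all pairs with nonnegative reward except the wrong doors of room 1. Correct doors lead from every gate to the goal, and from there the agent can return to the start. Wrong doors lead to every lower room. So the safe set is communicating.

In any communicating subset, follow shortest paths to a given state. Each edge is crossed in expected time at most $20$: a door takes $10$ tries on average, and a given landing state takes at most $10$ tries of two steps each. Markov's inequality gives $H_{\rm com}\le40|S|$.

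*Proof of learnability.* Put
$$c_j=2^{-2^j},\qquad e_j=y_j-c_jx_j,\qquad f_j=w_j-c_{j-1}x_j,\qquad f_j'=y_j-c_{j-1}w_j .$$
Since $c_j=c_{j-1}^2$, the recursion in (1) gives
$$e_j=c_{j-1}f_j+f_j',\qquad e_{j-1}=(1-\xi_j)f_j+\xi_jf_j'. \tag{2}$$
The boundary conditions give $e_k\ne0$ and $e_0=0$.

By Theorem 1, it suffices to learn each finite subfamily. On entering room $j$, practise long enough to identify $(x_j,y_j,w_j)$ among its finitely many values, with error probability at most $\delta/k$. If $e_j\ne0$, then $(f_j,f_j')\ne(0,0)$, so at most one possible value of $\xi_j$ makes $e_{j-1}=0$. Guess that value, or $0$ if there is none, and take the doors given by its bits.

A correct guess reaches the goal. After an incorrect guess we have $e_{j-1}\ne0$, so $j>1$ and the argument continues in room $j-1$. Thus, with probability at least $1-\delta$, the agent stays safe and reaches the goal. It remains there and makes no further mistakes.

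*Proof of the lower bound.* Draw all bits independently and uniformly. With $c=c_{k-1}$, set
$$w_k=\frac{c}{1-c\,\xi_k/(1-\xi_k)},\qquad w_j=c_{j-1}x_j\quad(j<k),$$
and compute $x_j,y_j$ downward from $(1,0)$ by (1). Since $\xi_k/(1-\xi_k)<2^r<16k$ and $16kc\le1/2$, we have $0<w_k\le2c$. All variables therefore lie in $[0,1]$.

The choice of $w_k$ makes $e_{k-1}=0$. For $j<k$ we have $f_j=0$, so $e_j=0$ implies $e_{j-1}=0$ by (2). Hence $e_0=0$, and every draw gives a model in $\Theta$.

Every practice step is a mistake: its value is at most $\gamma h=h-1$, while $V_T^*=h$ at gates. Waiting is also a mistake: its value is at most $\gamma^2h$, while $V_T^*(s_{\rm init})=\gamma h=\gamma^2h+9/10$. Repeatedly tried doors open almost surely. So an algorithm of sample complexity $N$ must, with probability at least $1/2$, reach the goal with no negative reward and at most $N$ practice steps.

Stop the run at its first negative reward or first visit to the goal. For $j<k$, the dynamics above room $j$ and the practice distributions in room $j$ depend only on $\xi_{j+1},\dots,\xi_k$. A door stays shut with the same probability whether or not it is correct. Given the observed past, the door that opens at each gate of room $j$ is therefore correct with probability $1/2$. So the goal is reached from room $j$ with probability at most $2^{-r}$.

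The same argument would apply to room $k$ if $P_{w_k}$ were replaced by $P_0$. These distributions have total variation distance $w_k/10\le c/5$. Coupling their first $N$ samples yields
$$\tfrac12\le k2^{-r}+Nc/5\le\tfrac18+Nc/5 .$$
Thus $N\ge1/c=2^{2^{k-1}}$. ∎

### B.1 Proofs about Algorithm 1

**Lemma 1.** *If $\eta<2\tau$ and CAE does not reject, its sample complexity in each $T\in\Theta$ is $O(n|S|mH_{\rm com}(T))$.*

*Proof.* Draw the first $m$ outcomes of each pair in advance. By Fact 1, with probability at least $1-\delta/2$, all their empirical distributions are within $\eta$ of the truth. They then have the correct supports, since missing a successor costs at least $2\tau$ in $L_1$. On this event, $T\in K(D)$ throughout the run.

While $T\in K(D)$, the current state lies in $W(D)$. After an update this follows from admissibility, and after any other step it follows from $E$-closedness. Hence all pairs played are in $Z_{\rm safe}(T)$.

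Once the agent enters $G(D)$ with $T\in K(D)$, it stays there and its record never changes. All its gaps are at most $\theta$, so its value is within $h\theta=\epsilon$ of optimal. It makes no more mistakes.

Before that, it plays unmeasured pairs at most $nm$ times and makes at most $nm+1$ trips under rule 3. Apply Lemma 2 to the non-target states of $W(D)$. By Markov's inequality, while $T\in K(D)$, each block of up to $4|S|H_{\rm com}(T)$ steps ends the current trip with conditional probability at least $1/2$. By Hoeffding's inequality, the probability of using more than $\lceil4(nm+1)+8\ln(2/\delta)\rceil$ such blocks is at most $\delta/2$. Since $\ln(2/\delta)=O(m)$, the bound follows. ∎

**Lemma 2.** *Let $T\in\Theta$, and let a stationary deterministic policy $\pi$ use pairs of $Z_{\rm safe}(T)$ on a set $X$ of states. If it can leave $X$ from every state of $X$, its expected exit time is at most $2|S|H_{\rm com}(T)$.*

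*Proof.* Let $C$ be a strongly connected component of the graph of $\pi$ on $X$. Delete from $Z_{\rm safe}(T)$ the pairs at states of $C$ that $\pi$ does not use. Let $Z$ be the part of what remains that is reachable from $C$.

The set $Z$ is closed. By Assumption 2, each of its states has a path to $C$, and a shortest such path uses no deleted pair. Thus $Z$ is communicating. It contains a state outside $C$, and every policy confined to $Z$ agrees with $\pi$ on $C$. So, from any state of $C$, the policy $\pi$ leaves $C$ within $H_{\rm com}(T)$ steps with probability at least $1/2$.

The expected stay in $C$ is therefore at most $2H_{\rm com}(T)$. There are at most $|S|$ components, and none is re-entered before the run leaves $X$. ∎

### B.2 Proofs about rejection

Suppose that CAE rejects. Build a *rejection tree* of records with root $D_\emptyset$. At each node $D$, select an arbitrary model $T_D\in K(D)$. Then treat each pair $z$ as follows.

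- **(a)** If $z\notin Z_{\rm safe}(T)$ for some $T\in K(D)$, select one such model.
- **(b)** Otherwise, if $z$ is inadmissible, choose an update $(D',s')$ at $z$ with $s'\notin W(D')$, and make $D'$ a child.
- **(c)** Otherwise, if $z\in L$ and $\operatorname{gap}_T(z)>\theta$ for some $T\in K(D)$, select one such model.

Each node has at most $n$ children and $n+1$ selections, and the depth is at most $n(\beta+1)$. So there are at most $M$ selections, which we index as $(T_i)$. All models selected at or below $D$ lie in $K(D)$.

A *repair* is a family $(T_i')$ in $\Theta$ such that:

- **(R1)** $T_i'$ has the same support as $T_i$.
- **(R2)** $\max_z\|T_i'(z)-T_i(z)\|_1\le\rho$.
- **(R3)** If $i$ and $j$ are selected at or below $D$, then $T_i'(z)=T_j'(z)$ for every $z$ measured in $D$.

**Lemma 3.** *A repair is not learnable.*

*Proof.* By (R1) and Fact 3, a pair remains unsafe in the model selected for it in (a), and retains a positive gap in the model selected for it in (c).

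Let $F_D$ be the repaired models at or below $D$. We show, from the leaves upward, that $F_D$ is solvable only from states of $W(D)$. At the root, this and Fact 4 prove the lemma.

Let $X$ consist of the states from which $F_D$ is solvable, together with the states of $G(D)$. Let $Y$ be the set of admissible pairs $z=(s,a)$ with $s\in X$ and $E(z)\subseteq X$. Then $Y\supseteq G(D)$. It suffices to show that every state of $X$ has a path through $Y\cap L$ to a target of $Y$. In that case every state of $X$ has a pair in $Y$, so $Y$ is live and $Y\subseteq W(D)$.

Suppose that $s\in X$ has no such path. Then $s\notin G(D)$, so for any $\delta>0$ some algorithm started at $s$ fails with probability at most $\delta$ in each model of $F_D$. Let $\sigma$ be the first time it chooses a pair outside $Y$, and let $z_\sigma$ be that pair.

Up to time $\sigma$, the run visits only non-target states of $X$, and before time $\sigma$ it plays only measured pairs. By (R3), the law of the history through the choice of $z_\sigma$ is the same throughout $F_D$. This includes the whole run when $\sigma=\infty$.

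Put $p_z=\Pr(\sigma<\infty,\ z_\sigma=z)$. In case (a), $p_z\le\delta$. For any other $z$ with $p_z>0$, there are a state $s'$ and a subfamily $F'\subseteq F_D$, not solvable from $s'$, with $T(z,s')\ge\tau$ for all $T\in F'$:

- In case (b), take the chosen update $(D',s')$ and $F'=F_{D'}$, using the induction hypothesis.
- If $z$ is admissible, take $s'\in E(z)\setminus X$ and $F'=F_D$.

There are finitely many choices of $(F',s')$. So there is $c\in(0,1]$, independent of $\delta$, such that every algorithm started at $s'$ fails with probability at least $c$ in some model of $F'$.

Conditional on $z_\sigma=z$ and $s_{\sigma+1}=s'$, the history has the same law throughout $F'$, because the factor $T(z,s')$ cancels. The continuation is therefore a single randomized algorithm started at $s'$. It follows that $p_z\tau c\le\delta$.

If $\sigma=\infty$, the pairs played infinitely often almost surely form a nonempty $E$-closed subset of $Y\cap L$ with no state in $G(D)$. By maximality of $G(D)$, one of them falls under case (c). For each pair in case (c), the event that $\sigma=\infty$ and that pair is played infinitely often is a failure in its selected model, so it has probability at most $\delta$.

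Summing gives $1\le n\delta/(\tau c)+n\delta$, which is false for small $\delta$. ∎

**Lemma 4.** *For tight analogies and $\eta=\eta_{\rm tight}$, every rejection tree has a repair.*

*Proof.* Two distributions that satisfy Assumption 3 and have different supports are at $L_1$ distance at least $2\tau$. So each tight analogy matches the supports of its two pairs. Let $U_i(z)$ be uniform on $\operatorname{supp}T_i(z)$. Then $U_i$ satisfies Assumption 3, and it satisfies every analogy with error zero.

Partition the pairs into *classes*, the connected components of the exact analogies. Consider a selection $T_i$ and a class $C$. If a node on the path from the root to this selection measures a pair of $C$, let $D$ be the first such node and put $T_i^\sharp=T_D$ on $C$. Otherwise put $T_i^\sharp=T_i$ on $C$.

In the first case, $T_i$ and $T_D$ both lie in $K(D)$. At the measured pair they have equal supports and are within $2\eta$. Exact analogies only permute coordinates, so the same holds throughout $C$.

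With $\lambda=\rho/3$, define
$$T_i'=(1-\lambda)T_i^\sharp+\lambda U_i .$$
This preserves supports, Assumption 3 and the exact analogies. Since $4\eta=\lambda\Delta_*$, an analogy with $\Delta>0$ now has error at most $(1-\lambda)(\Delta+4\eta)\le\Delta$. Assumptions 1 and 2 depend only on supports. Hence $T_i'\in\Theta$ and (R1) holds.

Each distribution moves by at most $2\eta+2\lambda\le\rho$, which gives (R2). Finally, suppose that $z$ is measured in $D$. All selections at or below $D$ use the same reference model for its class and have the same support at $z$. This gives (R3). ∎

**Lemma 5.** *For arbitrary analogies and $\eta=\eta_{\rm gen}$, every rejection tree has a repair.*

*Proof.* Treat the entries of all $T_i'$ as a vector $\mathbf x$ of at most $d$ unknowns. Require them to vanish off the original supports, to be at least $\tau$ on those supports, and to sum to one at each pair. Impose (R3). Impose each analogy as $2^{|S|}$ linear inequalities, one for each choice of signs.

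This is a system $\mathbf{Ax}\le\mathbf b$ with $\mathbf A$ and $q\mathbf b$ integral. Each row of $\mathbf A$ has $L_1$ norm at most $2|S|$. By Hadamard's inequality, all minors are at most $\Lambda=(2|S|)^d$ in absolute value. The original models give a point with $\mathbf{Ax}^0\le\mathbf b+2\eta\mathbf 1$.

Suppose the system is infeasible. By Farkas' lemma, some extreme ray $\mathbf u$ of the cone $\{\mathbf u\ge0:\mathbf u^\top\mathbf A=0\}$ has $\mathbf u^\top\mathbf b<0$. It has at most $d+1$ nonzero entries, and by Cramer's rule we can scale them to be integers at most $\Lambda$. Then
$$0=\mathbf u^\top\mathbf{Ax}^0\le-1/q+2\eta(d+1)\Lambda<0,$$
a contradiction.

Fact 2 now gives a solution within $2d\Lambda\eta$ of $\mathbf x^0$ in each coordinate. Since $2|S|d\Lambda\eta\le\rho$, it satisfies (R2). Supports are unchanged, so its models lie in $\Theta$. ∎

### B.3 Proofs about the hard environment

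**Lemma 6.** *There are permutation analogies with $\Delta\in\{0,2\tau\}$, using $O(kr)$ auxiliary pairs, with the following property. Under these analogies and Assumptions 1 and 3, the possible dynamics of the pairs listed in Section 6 are exactly those given by solutions of (1).*

*Proof.* Measure mass in units of $\tau=1/10$. Distributions then have total mass $10$, and nonzero entries must be at least $1$. Define the *overlap*
$$\operatorname{ov}(P,Q)=\sum_s\min\{P(s),Q(s)\}=10-\tfrac12\|P-Q\|_1 .$$
Permutations let us align coordinates as we wish.

*Overlap requirements.* For an integer $o$, we impose $\operatorname{ov}(P,Q)\ge o$ by a chain of $10-o$ analogies with $\Delta=2\tau$ through fresh pairs. For $o=10$ we use one exact analogy. The chain implies the requirement by the triangle inequality.

Conversely, suppose the requirement holds. If $o\ge9$, there is nothing to fill in. If $P,Q$ have equal supports, fill the chain with equally spaced points on their segment. If both are integral, move one unit at a time. These choices respect Assumption 3, and one of the three cases applies to each use below.

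*Constants.* Since $Z_0$ is a single closed pair, its distribution is a known point mass. To fix a pair's distribution $P$ at an integral $Q$, require overlap at least $Q(s)$ with the point mass at each $s\in\operatorname{supp}Q$. This says that $P\ge Q$, and hence $P=Q$.

*Real variables.* Require overlap at least $9$ with both $(1,1,5,1,1,1)$ and $(2,2,3,1,1,1)$. These constants are at distance $4$. Equality in the triangle inequality forces the distribution to lie coordinatewise between them, at distance $2$ from each. The solutions are exactly
$$P_v=(1+v,\,2-v,\,4,\,1,\,1,\,1),\qquad v\in[0,1].$$
Swapping the first two coordinates gives $P_{1-v}$.

*Bits.* The same construction with $(0,0,10)$ and $(1,1,8)$ gives $B_b=(b,1-b,9)$. Here Assumption 3 forces $b\in\{0,1\}$.

To copy $b$ into a real variable $v$, align the entries $9,\,1-b,\,b$ of $B_b$ with the entries $1+v,\,1,\,0$ of $P_v$. The overlap is $2+v-b$, so requiring overlap at least $2$ says that $v\ge b$. The same requirement on $B_{1-b}$ and $P_{1-v}$ says that $v\le b$. When $v=b$, both distributions are integral.

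*Inequalities.* A *literal* is $0$, $1$, a variable $v$, or $1-v$. We encode
$$\ell_1+\ell_2+\ell_3\ge\kappa,\qquad\kappa\in\{1,2\}, \tag{3}$$
for literals $\ell_i$. Take six coordinates $\mu_i,\nu_i$, with indices modulo $3$. Let $Q_i$ be the permutation of $P_{\ell_i}$ with
$$Q_i(\mu_i)=1+\ell_i,\qquad Q_i(\nu_i)=2-\ell_i,\qquad Q_i(\mu_{i+1})=4,$$
and with $1$ on the other three coordinates. For a fresh pair with distribution $P$, require $\operatorname{ov}(P,Q_i)\ge o_i$, where $(o_1,o_2,o_3)=(8,8,6+\kappa)$.

At each coordinate $s$, the sum $\sum_i\min\{P(s),Q_i(s)\}$ is at most $P(s)$ plus the two smallest values among the $Q_i(s)$. Those two values sum to $2+\ell_i$ at $\mu_i$, and to $2$ at $\nu_i$. Therefore
$$22+\kappa\le\sum_i\operatorname{ov}(P,Q_i)\le22+\ell_1+\ell_2+\ell_3,$$
which gives (3).

Conversely, given (3), choose $0\le p_i\le\ell_i$ with sum $\kappa$, and put
$$P(\nu_i)=1,\qquad P(\mu_{i+1})=o_i-5-p_i .$$
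The total mass is $10$. Since $p_i+p_{i+1}\le\kappa\le o_i-6$, we have $1+p_{i+1}\le P(\mu_{i+1})\le3$. So $P$ satisfies Assumption 3 and has the same support as each $Q_i$. Moreover,
$$\operatorname{ov}(P,Q_i)\ge3+1+(1+p_i)+(o_i-5-p_i)=o_i .$$

*The equations.* The relation $u+v=w$ is the conjunction of
$$u+v+(1-w)\ge1,\qquad (1-u)+(1-v)+w\ge2 .$$
This also encodes halving. The implication $b=0\Rightarrow u=v$ is the conjunction of $(1-u)+v+b\ge1$ and $(1-v)+u+b\ge1$. Using it for both $b$ and $1-b$ lets a bit select between two variables.

To form $(1-\xi_j)u+\xi_jv$, start with $u$. For $i=1,\dots,r$, average the current value with $u$ if $b_{j,i}=0$, and with $v$ otherwise. All intermediate values lie in $[0,1]$, and the final weight on $v$ is $\xi_j$. Thus (1) takes $O(kr)$ variables and inequalities of type (3), each using $O(1)$ pairs.

Finally, make every practice pair, door and deterministic pair of Section 6 an exact permuted copy of the appropriate $P_v$, $B_b$ or point mass. ∎
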